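# Rate–distortion limits of iterated penalization with exponentially many independent null covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated penalization selects variables in a semiparametric additive model by a group Lasso step followed by a reweighted step. Its consistency has been studied when the number $p$ of covariates satisfies $\log p=o(n)$. We determine how far this condition can be relaxed when the nonzero effects are fixed, the errors have a continuous distribution with finite variance, the null covariates are independent of each other and of the other variables, and the spline bases are orthogonalized within groups. When $p$ and the number of nonparametric null covariates are both $e^{(R+o(1))n}$, the first step converges to a convex problem defined by Shannon's distortion–rate function. Apart from a boundary case, this problem decides whether the procedure can be tuned to be consistent or loses a true covariate at every tuning. If the $s\ge2$ true covariates are also independent, the procedure fails for $R>\frac12\log\{s/(s-1)\}$ however small the noise is, and this constant is best possible. For independent true covariates we also find the exact threshold of the first step alone. Iteration does not raise it when effects and errors are normal, but can multiply the attainable $R$ by an arbitrarily large factor in other models.

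**Keywords:** Iterated penalization; Variable selection; Semiparametric regression; Rate–distortion theory

## 1. Introduction

A regression analysis often involves many covariates, of which only a few affect the response. Consider the model

$$Y=\sum_{j\in A}f_j(X_j)+\varepsilon, \tag{1}$$

where $A\subset\{1,\dots,p\}$ is unknown and each covariate is modelled either linearly or nonparametrically. We call the covariates in $A$ true and the others null. The goal is to recover $A$ from $n$ observations.

Dai and Ma (2012) expand the nonparametric effects in a sieve, apply a mixture of Lasso and group Lasso penalties, and then penalize again with weights taken from the first fit. They state selection consistency for bounded $|A|$, subgaussian errors and a bounded design satisfying the sparse Riesz condition, provided that the number $q$ of coefficients satisfies $\log(q)/n\to0$. They interpret their conditions as a balance between the size of the sieve and the number of covariates. We ask what happens when $\log(q)/n$ has a positive limit $R$.

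Related consistency results for additive and grouped models, such as those of Ravikumar et al. (2009), Huang, Horowitz and Wei (2010) and Wei and Huang (2010), also concern $\log p=o(n)$. Comminges and Dalalyan (2012) and Wahl (2014) give conditions for nonparametric selection by other methods, without an exact value of $R$ for model (1). Exact constants are known in linear models. Wainwright (2009) gives a sharp threshold for the one-step Lasso with Gaussian designs. Jin, Kim and Rao (2011) find the largest $R$ attainable by any method for fixed sparsity and normal errors.

With a growing sieve, each null covariate can generate vectors with almost any empirical distribution. Exponentially many of them then act as an optimal lossy code of rate $R$ for the residual. Parts of this picture are familiar. Regression dictionaries have been used as codebooks (Venkataramanan, Joseph and Tatikonda 2014). Convex hulls of exponentially many random points have been described by large deviations (Dyer, Füredi and McDiarmid 1992). Random columns are known to absorb noise in $\ell_1$ minimization (Wojtaszczyk 2010; Moscoso et al. 2020).

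Assuming independent null covariates and orthogonalized bases, this article goes further in three ways. First, it identifies the limit of the first step, including at small tuning parameters where null covariates enter the fit. This gives matching conditions for success and failure, apart from a boundary case. Second, for independent true covariates, it gives a sharp ceiling on $R$ that no tuning and no number of iterations can pass. Third, it shows that iteration can bring an unbounded gain even when all covariates are independent, so that correlation plays no role.

Section 2 defines the procedure and its limit. Section 3 states the results, Section 4 evaluates them in examples, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Iterated penalized variable selection

Nonparametric covariates take values in $[0,1]$. Their effects are expanded in splines of fixed degree $d$ on $m=m_n$ intervals of equal length. For $v\in\mathbb R^n$, let $\|v\|_n^2=n^{-1}\sum_iv_i^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Let $S_j\subset\mathbb R^n$ consist of the centered versions of the vectors $(\phi(X_{ij}))_{i\le n}$, where $\phi$ is linear or a spline according to the type of $X_j$. Let $\underline Y$ be the centered response vector.

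### 2.1. Iterated penalization

The two steps are

$$\tilde g\in\arg\min_{g_j\in S_j}\Big\{\tfrac12\big\|\underline Y-\textstyle\sum_jg_j\big\|_n^2+\lambda_1\sum_j\|g_j\|_n\Big\}, \tag{2}$$

$$\hat g\in\arg\min_{g_j\in S_j}\Big\{\tfrac12\big\|\underline Y-\textstyle\sum_jg_j\big\|_n^2+\lambda_2\sum_j\|g_j\|_n/\|\tilde g_j\|_n\Big\}. \tag{3}$$

In (3), $g_j$ is fixed at zero if $\tilde g_j=0$. The selected sets are $\tilde A=\{j:\tilde g_j\ne0\}$ and $\hat A=\{j:\hat g_j\ne0\}$. Our results hold for every choice of minimizers.

Suppose that $S_j$ has dimension $s_j$ and a basis $\mathbf Z_j$ with $\mathbf Z_j^T\mathbf Z_j/n=I/s_j$. Then $\|\mathbf Z_j\beta_j\|_n=\|\beta_j\|_2/\sqrt{s_j}$. Thus (2) is the first step of Dai and Ma for this basis, with their tuning parameter equal to $2n\lambda_1$. Step (3) is their second step, except that we use the same normalized norm in the weights.

### 2.2. A limiting problem

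Write $\|r\|^2=Er^2$, and let $I(\cdot\,;\cdot)$ be mutual information in nats. For a centered random variable $r$ with finite variance, define

$$D_r(R)=\inf\{E(r-a)^2:I(r;a)\le R\},$$

$$N_R(r)=\{\|r\|^2-D_r(R)\}^{1/2}=\sup\{E(ra):\|a\|\le1,\ I(r;a)\le R\}.$$

Here $a$ ranges over real random variables jointly distributed with $r$. The function $D_r$ is Shannon's distortion–rate function (Berger 1971). We abbreviate $N_R$ to $N$.

If $r$ is a function of a random element $U$, we may replace $I(r;a)$ by $I(U;a)$ in both definitions. Hence $N$ is a norm. With $\kappa=(1-e^{-2R})^{1/2}$, the classical Gaussian bound on $D_r$ gives

$$\kappa\|r\|\le N(r)\le\|r\|, \tag{4}$$

with equality on the left for normal $r$.

Let $W=(X_A,\varepsilon)$, and let $\mathcal H$ be the Hilbert space of centered square integrable functions of $W$. For $j\in A$, let $H_j\subset\mathcal H$ consist of the linear functions of $X_j$ or of all functions of $X_j$, according to its type. Let $P_j$ be the projection onto $H_j$. Define

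$$\mathcal C=\{r\in\mathcal H:N(r)\le1,\ \|P_jr\|\le1\text{ for all }j\in A\},$$

$$V(\lambda)=\max_{r\in\mathcal C}\{\langle Y,r\rangle-\tfrac\lambda2\|r\|^2\}. \tag{5}$$

For $\lambda>0$, let $r_\lambda$ be the unique maximizer. Problem (5) is a population version of the dual of (2), in which the single constraint $N(r)\le1$ replaces all the null covariates.

Define $\mathcal C^{-j}$, $V^{-j}$ and $r_\lambda^{-j}$ by omitting the constraint on $P_jr$, and put

$$\Delta(R)=\sup_{\lambda>0}\ \min_{j\in A}\ \|P_jr_\lambda^{-j}\|.$$

Thus $\Delta(R)>1$ means that, for some $\lambda$, no true covariate can be omitted without changing the solution.

## 3. Asymptotic selection property

We assume the following.

- **(A1)** The set $A$, of size $s\ge1$, the law of $W$ and the effects $f_j\in H_j$ do not depend on $n$. No $f_j$ lies in the closure of $\sum_{l\in A\setminus\{j\}}H_l$.
- **(A2)** The observations are i.i.d. The error is independent of $X_A$ and has mean zero, finite variance $\sigma^2$ and no atoms.
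- **(A3)** The null covariates and $W$ are mutually independent. The nonparametric null covariates have densities bounded by a constant $K$.
- **(A4)** We have $m/\log n\to\infty$ and $m/n\to0$. Both $p$ and the number of nonparametric null covariates are $e^{(R+o(1))n}$, where $0<R<\infty$.

The true covariates may be dependent, and their effects need not be smooth. Under (A4), $\log(q)/n\to R$.

**Theorem 1.** *Suppose that (A1)–(A4) hold.*

*(i) If $\Delta(R)>1$, there is a constant $\lambda_1>0$ such that $P(\hat A=A)\to1$ for every sufficiently small constant $\lambda_2>0$.*

*(ii) If $\Delta(R)<1$, then $P(A\subset\tilde A\text{ for some }\lambda_1>0)\to0$.*

*(iii) We have $\Delta(R)>1$ for all sufficiently small $R>0$.*

Parts (i) and (iii) show that, in this setting, $\log(q)/n\to0$ can always be relaxed. Since $\Delta$ does not involve $m$, the size of the sieve is not traded against $R$ within the range (A4). The sparse Riesz condition is unavailable here: with probability tending to one, two null spaces $S_k$ share a nonzero vector (see the remark after Lemma 3).

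Part (ii) covers all data-dependent tunings, including cross validation. It also rules out every continuation that uses only the covariates in $\tilde A$, such as thresholding, refitting or further iterations.

The thresholds become explicit when the true covariates are independent. Put

$$b_j=\|f_j\|,\qquad b=\min_{j\in A}b_j,\qquad e_j=f_j/b_j,\qquad e_A=\sum_{j\in A}e_j,$$

and let $R_1>0$ be the unique solution of

$$D_{\varepsilon+be_A}(R_1)=\sigma^2+(s-1)b^2. \tag{6}$$

**Theorem 2.** *Suppose that (A1)–(A4) hold and that the true covariates are independent.*

*(i) If $R<R_1$, then $\Delta(R)>1$, and $P(\tilde A=A)\to1$ for some constant $\lambda_1$. If $R>R_1$, then $P(\tilde A=A\text{ for some }\lambda_1>0)\to0$.*

*(ii) If $s\ge2$ and $R>\frac12\log\{s/(s-1)\}$, then $\Delta(R)<1$.*

*(iii) If $\varepsilon$ and all $f_j(X_j)$ are normal, then*

$$R_1=\frac12\log\Big\{1+\frac{b^2}{\sigma^2+(s-1)b^2}\Big\},$$

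*and $\Delta(R)<1$ for every $R>R_1$.*

*(iv) Least squares over all subsets of size $s$ selects $A$ with probability tending to one if $D_{\varepsilon+\sum_{j\in B}f_j}(|B|R)>\sigma^2$ for every nonempty $B\subset A$.*

Letting $\sigma/b\to0$ in (iii) shows that the ceiling in (ii) is best possible. In the normal case, the condition in (iv) becomes

$$R<R_{\rm sub}=\min_{\emptyset\ne B\subset A}\frac1{2|B|}\log\Big(1+\sigma^{-2}\sum_{j\in B}b_j^2\Big).$$

This is the constant found by Jin, Kim and Rao (2011) for linear models. It diverges as $\sigma\to0$, so the ceiling is a limitation of the procedure rather than of the data.

For normal effects and errors, one step and two steps have the same threshold. The next result separates them in other models.

**Theorem 3.** *Suppose that (A1)–(A4) hold and that the true covariates are independent.*

*(i) If $E\exp(te_j)\le\exp(\tau^2t^2/2)$ for all real $t$ and all $j\in A$, then $\Delta(R)>1$ whenever*

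$$R\le\min\Big\{\frac1{8\tau^2s},\ \frac{b^2}{150\,\tau^4\sigma^2}\Big\}.$$

*(ii) If $x>0$ and $\pi=P(\varepsilon\ge x)$ satisfies $\pi x^2\ge b^2$, then $R_1\le-\pi\log\pi-(1-\pi)\log(1-\pi)$.*

The guarantee in (i) depends on the errors only through their variance, whereas rare large errors make $R_1$ small. The sensitivity of the one-step Lasso to heavy tails is known (Fan, Fan and Barut 2014). Here iteration overcomes it without changing the squared error loss. Null covariates are allowed to fit the large errors in the first step. Each receives a vanishing share of the fit (Lemma 7), so the second step removes them all.

## 4. Examples

### 4.1. Normal effects and errors

Take independent normal true covariates with linear effects of common size $b$, and standard normal errors. Table 1 evaluates the formulas in Section 3. At $b=10$, iterated penalization is already close to its ceiling.

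**Table 1.** Rates for normal effects and errors.

| $s$ | $b$ | Threshold for one or two steps | Ceiling | $R_{\rm sub}$ |
|---|---|---|---|---|
| 2 | 1 | 0.203 | 0.347 | 0.275 |
| 2 | 10 | 0.344 | 0.347 | 1.326 |
| 5 | 1 | 0.091 | 0.112 | 0.179 |
| 5 | 10 | 0.111 | 0.112 | 0.622 |

### 4.2. Non-normal errors

Take $s\le50$ independent uniform true covariates with linear effects, so that $\tau=1$.

First let $b=1$ and $0<\pi\le0.01$. Let $\varepsilon$ be uniform on each of the intervals $\pm[\pi^{-1/2},\pi^{-1/2}+1]$ with probability $\pi$, and uniform on $[-1,1]$ otherwise. Then $\sigma^2\le3$, so two steps succeed for every $R\le1/450$. Theorem 3(ii) gives $R_1\to0$ as $\pi\to0$. The gain from iteration is therefore unbounded, even among models with bounded covariates and bounded errors.

Next let $\varepsilon$ have Student's distribution with $\alpha>2$ degrees of freedom. As $b\to0$, two steps succeed up to a rate of order at least $b^2$, while $R_1=O\{b^{2\alpha/(\alpha-2)}\log(1/b)\}$. For $\alpha=3$, these orders are $b^2$ and $b^6\log(1/b)$.

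## 5. Discussion

Under (A1)–(A4), iterated penalization tolerates exponentially many covariates, and the attainable exponents are governed by the distortion–rate function.

We do not decide the case $\Delta(R)=1$, and we do not know whether $\{R:\Delta(R)>1\}$ is always an interval. Our assumptions and those of Dai and Ma are not nested. We dispense with subgaussian errors, boundedness and the sparse Riesz condition, but require independent null covariates, errors without atoms and orthogonalized bases. The negative results hold for all tunings. The positive results show that suitable tunings exist, and make no claim that cross validation finds them.

## Appendix

Assumptions (A1)–(A4) hold throughout. "With high probability" means with probability tending to one. Let $\Pi_j$ be the projection onto $S_j$. For $h\in\mathcal H$, let $\underline h$ be the centered version of $(h(W_i))_{i\le n}$. For a centered vector $v$, define $N(v)$ and $D_v$ from the law of $v_\iota$, where $\iota$ is a uniform random index.

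We use standard properties of information and of types (Cover and Thomas 2006). Lemma 3 adapts the classical type covering argument, and Lemma 4 uses the exponential form of optimal test channels (Berger 1971).

### Preliminaries

**(P1)** The function $D_r$ is convex and decreases to zero. It is therefore continuous on $(0,\infty)$ and strictly decreasing where positive. If $r$ has no atoms, then $D_r(R)>0$, because $I(r;r)=\infty$ and information is lower semicontinuous. Replacing $a$ by zero with independent probability $\delta$ gives $N_{(1-\delta)R}\ge(1-\delta)N_R$.

**(P2)** If $E\exp(tr)\le\exp(\tau^2t^2/2)$ for all $t$, then $N_R(r)\le\tau\sqrt{2R}$. Indeed, the Donsker–Varadhan inequality applied to the law of $r$ given $a$ yields $\|E(r\mid a)\|^2\le2\tau^2I(r;a)$; compare Russo and Zou (2016). Approximation by bounded variables now shows that $N_R(r)\to0$ as $R\to0$ for every $r\in\mathcal H$. Together with (P1), this justifies definition (6).

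**(P3)** The dual norm of $N$ on $\mathcal H$ is

$$N^*(u)=\inf\{\|a\|:E(a\mid W)=u,\ I(W;a)\le R\}. \tag{7}$$

The right side is homogeneous, and its square is convex by mixing channels. It lies between $\|u\|$ and $\|u\|/\kappa$, where the upper bound comes from adding normal noise to $u$. So it is an equivalent norm, and its dual is $N$ by definition.

Taking $a$ conditionally independent of $v$ given $W$ also shows that

$$E(uv)\le N^*(u)N(v) \tag{8}$$

for every centered $v$ jointly distributed with $W$.

**(P4)** Let $r_0$ be the maximizer of smallest norm in (5) at $\lambda=0$. Then $\|r_\lambda\|\le\|r_0\|$, and every weak limit of $r_\lambda$ as $\lambda\to0$ is a maximizer. Hence $r_\lambda\to r_0$ in norm. By (4), $0\le V(0)-V(\lambda)\le\lambda/(2\kappa^2)$.

The support function of $\mathcal C$ at $y$ is $\min_{g_j\in H_j}\{\sum_j\|g_j\|+N^*(y-\sum_jg_j)\}$. Since $r_\lambda$ maximizes $\langle Y-\lambda r_\lambda,\cdot\rangle$ on $\mathcal C$, for each $\lambda\ge0$ there are $g_j\in H_j$ and $u\in\mathcal H$ with

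$$Y=\sum_{j\in A}g_j+u+\lambda r_\lambda,\qquad\langle g_j,r_\lambda\rangle=\|g_j\|,\qquad\langle u,r_\lambda\rangle=N^*(u). \tag{9}$$

In particular, $V(\lambda)=\sum_j\|g_j\|+N^*(u)+\lambda\|r_\lambda\|^2/2$.

By (A2), $Y-\sum_jg_j$ has no atoms. At $\lambda=0$ this gives $u\ne0$, so $N(r_0)=1$. It also gives, for every $\lambda\ge0$,

$$N(r_\lambda)=1\ \Longrightarrow\ \|r_\lambda\|>1. \tag{10}$$

Otherwise $\|r_\lambda\|=1$ and $D_{r_\lambda}(R)=0$. Since $\langle u,r_\lambda\rangle\ge\|u\|$, we would have $u=\|u\|r_\lambda$. By (9), $r_\lambda$ would have no atoms, contradicting (P1).

**(P5)** For finitely many $h\in\mathcal H$, the joint empirical law of the vectors $\underline h$ converges in quadratic Wasserstein distance. Given the data, we can therefore couple $\iota$ with a fresh copy of $W$ so that $\|h(W)-\underline h_\iota\|=o_P(1)$ for each of these $h$.

**(P6)** Write $\lambda=\lambda_1$, $c_j=\|\tilde g_j\|_n$ and $\tilde r_\lambda=(\underline Y-\sum_j\tilde g_j)/\lambda$. Let $L(\lambda)$ be the minimum in (2) divided by $\lambda$. It is nonincreasing, and $\sum_jc_j\le L(\lambda)$.

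By the optimality conditions, $\tilde r_\lambda$ is the projection of $\underline Y/\lambda$ onto $\{v:\max_j\|\Pi_jv\|_n\le1\}$. Moreover, $\|\Pi_j\tilde r_\lambda\|_n=1$ if $c_j>0$, and $L(\lambda)=\langle\underline Y,\tilde r_\lambda\rangle_n-\lambda\|\tilde r_\lambda\|_n^2/2$. Direct expansion gives, for every $v$,

$$L(\lambda)-\langle\underline Y,v\rangle_n+\tfrac\lambda2\|v\|_n^2=\tfrac\lambda2\|\tilde r_\lambda-v\|_n^2+\sum_{j=1}^p\{c_j-\langle v,\tilde g_j\rangle_n\}. \tag{11}$$

### Lemma 1

*For $r\in\mathcal H$ and $j\in A$, $\|\Pi_j\underline r-\underline{P_jr}\|_n=o_P(1)$.*

**Proof.** For parametric $j$ this is the law of large numbers. Otherwise, both vectors are linear in $r$ and have expected squared norm at most $\|r\|^2$. It suffices to treat two classes that span a dense subspace. A continuous function of $X_j$ is uniformly approximated by splines. A bounded $r$ with $E(r\mid X_j)=0$ satisfies $E\|\Pi_j\underline r\|_n^2\le\|r\|_\infty^2(m+d)/n\to0$. ∎

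For an integer $1/\delta$, let $[x]$ round $x$ toward zero onto $\delta\mathbb Z\cap[-1/\delta,1/\delta]$. Then $|x-[x]|\le\delta+\delta x^2$. Hence $\|a\|_n\le1$ implies

$$\|[a]\|_n\le1,\qquad n^{-1}\sum_i|a_i-[a_i]|\le2\delta. \tag{12}$$

Let $\hat I$ denote information under the empirical law.

### Lemma 2

*Fix $\delta$ and a function $T=T(W)$ with finitely many values. Uniformly over distinct null $k,l$ and over $a\in S_k$, $a'\in S_l$,*

$$\hat I(T;[a])\le R+o_P(1), \tag{13}$$

$$\hat I(T;[a])+\hat I(T;[a'])+\hat I([a];[a']\mid T)\le2R+o_P(1). \tag{14}$$

*For each $r\in\mathcal H$,*

$$\max_{k\notin A}\|\Pi_k\underline r\|_n\le N(r)+o_P(1). \tag{15}$$

*For $R'>0$, (15) also holds with $N_{R'}$ for any family of at most $e^{(R'+o(1))n}$ spaces of centered vectors, each of dimension $O(m)$ and independent of $(r(W_i))_{i\le n}$.*

**Proof.** If the grid has $J$ points, then $[a]$ is determined by the signs of $nJ$ affine functions of $a$. A space of dimension at most $d_n=o(n)$ therefore produces at most $\sum_{i\le d_n}2^i\binom{nJ}i=e^{o(n)}$ rounded vectors.

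Permuting each null column independently and uniformly leaves the law of the data unchanged. For fixed sequences subjected to such permutations, the probability of a joint type is the size of its type class divided by the product of the sizes of the marginal type classes. This is at most $n^{O(1)}e^{-n\Gamma}$, where $\Gamma$ is the sum of the marginal entropies minus the joint entropy. For two and three sequences, $\Gamma$ is the left side of (13) and (14), respectively. Union bounds over types, rounded vectors and covariates prove both claims.

For (15), it suffices by (4) to treat $r$ with finitely many values. Take $T=r$ and $\|a\|_n\le1$. By (12),

$$\langle\underline r,a\rangle_n\le n^{-1}\sum_ir(W_i)[a_i]+2\delta\|r\|_\infty.$$

Keep the empirical conditional law of $[a]$ given $T$, and replace the empirical marginal of $T$ by its true law. The alphabets are fixed, so moments and information change by $o_P(1)$ uniformly. By (13) and (P1), the average above is at most $N(r)+o_P(1)$. Let $\delta\to0$. The last assertion follows in the same way, by permuting $T$. ∎

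### Lemma 3

*For every $\eta>0$, with high probability, every centered $v\in\mathbb R^n$ satisfies*

$$\max_{k\notin A}\|\Pi_kv\|_n\ge N(v)-\eta\|v\|_n.$$

**Proof.** Fix $v$ with $\|v\|_n=1$ and a small $\delta>0$. By (P1), there is a channel $Q(\cdot\mid i)$ whose output $z$ satisfies $I(\iota;z)\le(1-\delta)R$ and $E(v_\iota-z)^2\le D_v(R)+3\delta$.

Clip $z$ to $[-\sqrt n,\sqrt n]$, which does not increase the distortion. Then round it toward zero onto $\{0\}\cup\{\pm\delta(1+\delta)^\ell:\ell\ge0\}$, which moves it by at most $\delta(1+|z|)$. We may thus assume that $z$ has $J=O(\log n)$ values and distortion at most $D_v(R)+C\delta$, for an absolute constant $C$. Let $\nu$ be its law.

Draw $z_i\sim Q(\cdot\mid i)$ independently. By Markov's inequality, the set

$$F=\{z:\|v-z\|_n^2\le D_v(R)+(C+1)\delta\}$$

has probability at least $\delta/2$. The sum $\sum_i\log\{Q(z_i\mid i)/\nu(z_i)\}$ has mean at most $n(1-\delta)R$. Its variance is $O(n\log^2n)$, since each term is at most $\log n$ and is below $-x$ with probability at most $e^{-x}$. Chebyshev's inequality and a change of measure give, for large $n$ and uniformly in $v$,

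$$\nu^{\otimes n}(F)\ge(\delta/4)e^{-n(1-\delta/2)R}.$$

Consider a nonparametric null covariate $X_k$, and put $\zeta=J(d+1)K/m\to0$. Working from left to right, give each value $z$ the shortest run of knot intervals having probability at least $(1-\zeta)\nu(z)$, and then skip $d$ intervals. Each interval has probability at most $K/m$, so all runs fit in $[0,1]$. No B-spline is nonzero on two runs, and the B-splines sum to one. Hence some spline $\phi_k$ equals $z$ on the run assigned to $z$, for every $z$.

The vector $(\phi_k(X_{ik}))_i$ lies in $F$ with probability at least $(1-\zeta)^n\nu^{\otimes n}(F)$, independently over $k$. Except with probability at most $\exp(-e^{n\delta R/4})$, this happens for some $k$. Centering that vector only brings it closer to $v$, so

$$\|\Pi_kv\|_n^2\ge N(v)^2-(C+1)\delta.$$

Both $N(v)$ and $\max_k\|\Pi_kv\|_n$ are 1-Lipschitz in $v$. A union bound over a $\delta$-net of size at most $(3/\delta)^n$ finishes the proof. ∎

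*Remark.* Apply the spline construction with $\nu$ equal to the Bernoulli$(1/n)$ law. Each nonparametric null space then contains the centered indicator of the first observation with probability at least $e^{-o(n)}$. With high probability, at least two such spaces contain it.

### Lemma 4

*Let $r\in\mathcal H$ satisfy $N(r)=1<\|r\|$. There are $M,\omega,\theta>0$ with the following property. If $\eta$ is sufficiently small and*

$$Ea^2\le1+\eta,\qquad I(W;a)\le R+\eta,\qquad E(ra)\ge1-\eta,$$

*then $I(W;a)\ge R-3\theta\eta$ and $E\operatorname{Var}\{\chi(a)\mid W\}\ge\omega$, where $\chi$ clips to $[-M,M]$.*

**Proof.** Put $D=D_r(R)=\|r\|^2-1>0$. By (P1), there is $\theta\in(0,\infty)$ such that

$$R'+\theta D_r(R')\ge R+\theta D\quad\text{for all }R'\ge0. \tag{16}$$

Since $E(r-a)^2\le D+3\eta$, the first claim follows.

Let $\nu$ be the law of $a$, and $Q_W$ its law given $W$. Define the probability kernel

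$$G_x^{\theta,\nu}(da)=e^{-\theta(x-a)^2}\nu(da)/Z(x).$$

For any kernel $Q'$,

$$E\,\mathrm{KL}(Q'_W\|\nu)+\theta E\!\int(r-a)^2Q'_W(da)=E\,\mathrm{KL}(Q'_W\|G_r^{\theta,\nu})-E\log Z(r).$$

The first term is at least the mutual information of $Q'$. Taking $Q'_W=G_r^{\theta,\nu}$ and using (16) gives $-E\log Z(r)\ge R+\theta D$. Taking $Q'=Q$ then gives

$$E\,\mathrm{KL}(Q_W\|G_r^{\theta,\nu})\le(1+3\theta)\eta. \tag{17}$$

Choose $M\ge2$ so that $\|r1_F\|\le1/16$ whenever $P(F)\le2/M^2$. Let $\eta\le1/2$ and $c=E(a\mid|a|\le M)$. Then $|c|\le2$ and $\|a-c\|\le4$, so

$$\tfrac12\le E\{r(a-c)\}\le\|r\|\,\|(a-c)1_{\{|a|\le M\}}\|+\tfrac14.$$

Consequently,

$$\inf_c\int_{-M}^M(a-c)^2\nu(da)\ge\frac1{16\|r\|^2}. \tag{18}$$

Since $Z\le1$, we have $G_x^{\theta,\nu}\ge e^{-\theta(|x|+M)^2}\nu$ on $[-M,M]$. Under the kernel $G_r^{\theta,\nu}$, the function $\{\chi(a)-\int\chi\,dQ_W\}^2$ therefore has mean at least

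$$2\omega:=Ee^{-\theta(|r|+M)^2}/(16\|r\|^2).$$

This function is bounded by $4M^2$. Pinsker's inequality and (17) prove the second claim. ∎

### Lemma 5

*Let $r,u\in\mathcal H$ satisfy $N(r)=N^*(u)=\langle u,r\rangle=1<\|r\|$. Let $v_n$ be centered variables, each jointly distributed with $W$. If $\limsup N(v_n)\le1\le\liminf E(uv_n)$, then $\|v_n-r\|\to0$.*

**Proof.** By (8), both $N(v_n)$ and $E(uv_n)$ tend to one. Rescale so that $N(v_n)=1$; then $\|v_n\|\le1/\kappa$. Choose $a_n$ in (7) with $\|a_n\|\to1$, conditionally independent of $v_n$ given $W$. Let $\nu_n$ be its law. Then $E(ra_n)=1$ and $E(v_na_n)\to1$. Lemma 4 gives

$$D_{v_n}(R)=\|v_n\|^2-1=E(v_n-a_n)^2+o(1)\ge\omega+o(1).$$

Let $\theta_n$ satisfy (16) for $v_n$. Taking $R'=0$ gives $\theta_n\ge R$. Taking a fixed $R'$ with $e^{-2R'}/\kappa^2\le\omega/2$ shows that $\theta_n$ is bounded.

Inequality (17) applies to both $r$ and $v_n$, with $(W,v_n)$ in place of $W$. So the expected total variation distance between $G_r^{\theta,\nu_n}$ and $G_{v_n}^{\theta_n,\nu_n}$ tends to zero. Within any subsequence, pass to a further one along which $\theta_n\to\theta'>0$, $\nu_n\to\nu$ weakly and $(r,v_n)\to(r,v)$ in law. The kernels are weakly continuous in their three arguments, so $G_r^{\theta,\nu}=G_v^{\theta',\nu}$ almost surely.

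By (18), $\nu$ has at least two support points. Comparing the continuous densities at these points shows that $\theta r-\theta'v$ is constant. Both variables are centered, so the constant is zero. Thus $v_n-(\theta/\theta')r$ tends to zero in probability. It is bounded in $L_2$, so its inner product with each fixed element of $\mathcal H$ tends to zero. Testing against $u$ gives $\theta=\theta'$.

Put $h_n=v_n-r$. Then $E|h_n|\to0$ and $\|v_n\|^2=\|r\|^2+\|h_n\|^2+o(1)$. Round $h_n$ toward zero onto $\delta\mathbb Z$. The entropy of the result tends to zero, since it is a lattice variable whose absolute mean tends to zero. Adding it to a reproduction of $r$ of rate $R-\delta$ gives

$$\limsup D_{v_n}(R)^{1/2}\le D_r(R-\delta)^{1/2}+\delta.$$

Letting $\delta\to0$ yields $\limsup\|v_n\|^2\le\|r\|^2$. Hence $\|h_n\|\to0$. ∎

### Lemma 6

*(i) For fixed $\lambda>0$, we have $L(\lambda)=V(\lambda)+o_P(1)$ and*

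$$\|\tilde r_\lambda-\underline{r_\lambda}\|_n+\sum_{j=1}^p\big|c_j-\langle\underline{r_\lambda},\tilde g_j\rangle_n\big|=o_P(1).$$

*(ii) We have $\sup_{\lambda>0}\max_{j\in A}\big|\|\Pi_j\tilde r_\lambda\|_n-\|P_jr_\lambda\|\big|=o_P(1)$.*

**Proof.** Lemma 3, (P6) and (4) give

$$\kappa\sup_{\lambda>0}\|\tilde r_\lambda\|_n\le\sup_{\lambda>0}N(\tilde r_\lambda)\le1+o_P(1). \tag{19}$$

Fix $g_j\in H_j$ and $u\in\mathcal H$. By Lemma 1, (8) and (P5), uniformly in $\lambda>0$,

$$\langle\underline{g_j},\tilde r_\lambda\rangle_n\le\|g_j\|+o_P(1),\qquad\langle\underline u,\tilde r_\lambda\rangle_n\le N^*(u)+o_P(1). \tag{20}$$

For fixed $\lambda$, insert (9) in the formula for $L(\lambda)$ in (P6). Use (20) and $\langle v,v'\rangle_n-\|v'\|_n^2/2\le\|v\|_n^2/2$ to obtain $L(\lambda)\le V(\lambda)+o_P(1)$.

Now take $v=\underline{r_\lambda}$ in (11). The left side is at most $o_P(1)$. Lemmas 1 and 2 give $\max_j\|\Pi_jv\|_n\le1+o_P(1)$. Since $\sum_jc_j=O_P(1)$, the negative parts of the summands on the right total $o_P(1)$. This proves (i).

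Both $\tilde r_\lambda$ and $r_\lambda$ are projections onto convex sets. They are therefore Lipschitz in $1/\lambda$, with constants $\|\underline Y\|_n$ and $\|Y\|$. Part (i) and Lemma 1 on a finite grid prove (ii) on $[t,\infty)$ for every $t>0$.

For $\lambda\le t$,

$$\langle\underline Y,\tilde r_\lambda\rangle_n\ge L(\lambda)\ge L(t)\ge V(0)-t/(2\kappa^2)-o_P(1).$$

Use (9) at zero and (20) to get $\langle\underline u,\tilde r_\lambda\rangle_n\ge N^*(u)-t/(2\kappa^2)-o_P(1)$. By (P4), Lemma 5 applies to $r_0$ and $u/N^*(u)$. Combine it with (19) and the coupling (P5). For every $\eta>0$, this gives a $t>0$ such that $\sup_{\lambda\le t}\|\tilde r_\lambda-\underline{r_0}\|_n\le\eta$ with high probability. Since $r_\lambda\to r_0$, Lemma 1 completes (ii). ∎

### Lemma 7

*For fixed $\lambda>0$, $\max_{k\notin A}c_k=o_P(1)$.*

**Proof.** Put $r=r_\lambda$. For $c_k>0$, write $\tilde g_k=c_ka_k$. Fix a small $\eta>0$, and call such a null index *aligned* if $\langle\underline r,a_k\rangle_n\ge1-\eta$. By Lemma 6(i), the $c_k$ of the other null indices total $o_P(1)$. Also $\sum_jc_j\le V(\lambda)+1$ with high probability.

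If $N(r)<1$, then (15) excludes aligned indices for small $\eta$, and we are done. Suppose that $N(r)=1$. By (10), Lemma 4 applies to $r$.

For $j\in A$, Lemmas 1 and 6(i) give $\langle\underline{P_jr},\tilde g_j\rangle_n=c_j+o_P(1)$. Since $\|P_jr\|\le1$, it follows that $\|\tilde g_j-c_j\underline{P_jr}\|_n=o_P(1)$. Thus $\tilde u=\sum_{k\notin A}\tilde g_k$ is within $o_P(1)$ of

$$\underline Y-\lambda\underline r-\sum_{j\in A}c_j\underline{P_jr}.$$

We can therefore choose a function $T(W)$ with finitely many values such that $\|r-E(r\mid T)\|\le\eta$ and, with high probability, $\tilde u$ is within $\eta$ of a vector of the form $(\psi(T_i))_i$. Choose $\delta\le\eta/\{1+\|E(r\mid T)\|_\infty\}$, and put $z_k=[a_k]$. Let $w_k$ be $\chi(z_k)$ minus its empirical conditional mean given $T$. Its entries are bounded by $2M$.

The following statements hold with high probability, simultaneously for all aligned indices. Constants $C$ do not depend on $\eta$, $T$ or $\delta$.

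Generate a variable from $T(W)$ using the empirical conditional law of $z_k$ given $T$, as in Lemma 2. By (12) and (13), it satisfies the hypotheses of Lemma 4 with $5\eta$ in place of $\eta$. Returning to the empirical law gives

$$\hat I(T;z_k)\ge R-C\eta,\qquad\|w_k\|_n^2\ge\omega/2.$$

Both $\chi(x)$ and $x-\chi(x)$ are nondecreasing, so $\langle z_k,w_k\rangle_n\ge\|w_k\|_n^2\ge\omega/2$.

For distinct aligned $k,l$, (14) now gives $\hat I(z_k;z_l\mid T)\le C\eta$. Let $\mu$ be the empirical law of $(T,z_k,z_l)$. Let $\mu'$ have the same $(T,z_k)$ and $(T,z_l)$ marginals, with $z_k$ and $z_l$ independent given $T$. The product $z_lw_k$ has mean zero under $\mu'$. The Cauchy–Schwarz and Pinsker inequalities give

$$|\langle z_l,w_k\rangle_n|\le2M(2\|\mu-\mu'\|_1)^{1/2}\le C\eta^{1/4}.$$

By (12), replacing any $z_l$ by $a_l$ changes its inner product with $w_k$ by at most $4M\delta$. Finally, $w_k$ is orthogonal to all functions of $T$. Hence

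$$2M\eta\ge\langle\tilde u,w_k\rangle_n\ge c_k\omega/2-C\eta^{1/4}-o_P(1).$$

Since $\eta$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 1

Let $h_j$ be $Y$ minus its projection onto the closure of $\sum_{l\in A\setminus\{j\}}H_l$. By (A1) and (A2), $\|h_j\|^2>\sigma^2$.

*Part (i).* Choose $\lambda_1=\lambda$ with $\|P_jr_\lambda^{-j}\|>1$ for all $j\in A$. Uniqueness of the maximizers gives $V^{-j}(\lambda)>V(\lambda)$.

Take $v=\underline{r_\lambda^{-j}}$ in (11). By Lemmas 1 and 2, the summands other than the $j$th total at least $-o_P(1)$. The $j$th is at least $-c_j\|v\|_n$. Lemma 6 and (4) therefore give

$$c_j\ge\kappa\{V^{-j}(\lambda)-V(\lambda)\}-o_P(1).$$

So, with high probability, the weights of the true covariates in (3) lie between two positive constants.

The residual of (3) has norm at most $\|\underline Y\|_n$. A covariate $k$ can thus be selected only if $\lambda_2/c_k\le\|\underline Y\|_n$. By Lemma 7, $\hat A\subset A$ with high probability for every fixed $\lambda_2>0$.

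The candidate with components $\Pi_l\underline{f_l}$, $l\in A$, has objective value at most $\sigma^2/2+C\lambda_2+o_P(1)$, where $C$ does not depend on $\lambda_2$. In particular, $\sum_l\|\hat g_l\|_n=O_P(1)$. If $\hat A\subset A\setminus\{j\}$, then Lemma 1 gives

$$\big\langle\underline{h_j},\underline Y-\textstyle\sum_l\hat g_l\big\rangle_n=\|h_j\|^2+o_P(1).$$

By the Cauchy–Schwarz inequality, the objective is then at least $\|h_j\|^2/2-o_P(1)$. For sufficiently small $\lambda_2$, this has probability tending to zero.

*Part (ii).* For each $\lambda>0$, some $j\in A$ has $\|P_jr_\lambda^{-j}\|\le\Delta(R)<1$. Then $r_\lambda^{-j}\in\mathcal C$, so $r_\lambda^{-j}=r_\lambda$. By Lemma 6(ii), with high probability $\min_{j\in A}\|\Pi_j\tilde r_\lambda\|_n<1$ for all $\lambda>0$. By (P6), a true covariate is missing from every minimizer.

*Part (iii).* Always $V(\lambda)\le\sum_l\|f_l\|+\sigma^2/(2\lambda)$. Fix $\lambda$ so small that this bound is below $\|h_j\|^2/(2\lambda)$ for every $j$. For small $R$, (P2) gives $h_j/\lambda\in\mathcal C^{-j}$. Hence $V^{-j}(\lambda)>V(\lambda)$, which forces $\|P_jr_\lambda^{-j}\|>1$ for every $j$. ∎

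### Proof of Theorem 2

The spaces $H_j$ are now orthogonal to each other and to $\varepsilon$. Without the constraint on $N$, the maximizer of (5) is

$$\rho_\lambda=\lambda^{-1}\Big\{\varepsilon+\sum_{j\in A}\min(\lambda,b_j)e_j\Big\}.$$

By (6), $N(\rho_b)<1$ if $R<R_1$, and $N(\rho_b)>1$ if $R>R_1$. We also use the fact that a strictly satisfied constraint can be dropped from a convex problem: if $\|P_jr_\lambda\|<1$, then $r_\lambda^{-j}=r_\lambda$.

*Part (i).* If $R<R_1$, choose $\lambda<b$ with $N(\rho_\lambda)<1$. Then $r_\lambda=\rho_\lambda$. For small $x>0$, the point $\rho_\lambda+xe_j$ lies in $\mathcal C^{-j}$ and has a larger objective value, because $b_j>\lambda$. Hence $\Delta(R)>1$. The proof of Theorem 1(i) shows that $A\subset\tilde A$ with high probability at this $\lambda$. By (15) and Lemma 6(i), $\max_{k\notin A}\|\Pi_k\tilde r_\lambda\|_n<1$ with high probability. Thus $\tilde A=A$.

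Now let $R>R_1$, and consider all $\lambda$ at which $\tilde A=A$. The projection of $\underline\varepsilon$ onto $\sum_{j\in A}S_j$ has expected squared norm $O(m/n)$. By Lemma 1, the residual therefore has norm at least $\sigma-o_P(1)$. By (19), with high probability all these $\lambda$ are at least $\kappa\sigma/2$.

On this range, $\rho_\lambda$ stays in a bounded subset of a finite-dimensional space, so the following errors are uniform in $\lambda$. The candidate with components $(b_j-\lambda)_+\Pi_j\underline{e_j}$ gives

$$L(\lambda)\le\langle Y,\rho_\lambda\rangle-\tfrac\lambda2\|\rho_\lambda\|^2+o_P(1).$$

When $\tilde A=A$, there are no null terms in (11). Taking $v=\underline{\rho_\lambda}$ therefore gives $\|\tilde r_\lambda-\underline{\rho_\lambda}\|_n=o_P(1)$. Selection of the weakest effect forces $\lambda\le b+o_P(1)$. In addition, (19) and (P5) force $N(\rho_\lambda)\le1+o_P(1)$.

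The convex function $x\mapsto N(e_A+x\varepsilon)$ is smallest at zero, as is seen by using channels that depend only on $X_A$. Hence $N(\rho_\lambda)\ge N(\rho_b)>1$ for $\lambda\le b$. By continuity at $b$, the two requirements are incompatible with high probability.

*Part (ii).* Orthogonality and (4) give $\min_j\|P_jr_\lambda\|^2\le\|r_\lambda\|^2/s\le1/(s\kappa^2)$. The hypothesis says that $s\kappa^2>1$. Hence $\Delta(R)\le1/(\kappa\sqrt s)<1$.

*Part (iii).* The formula for $R_1$ follows from equality in (4). If $R>R_1$, there is $t>b$ with $\kappa\|\rho_t\|=1$. For $\lambda\ge t$, normality gives $N(\rho_\lambda)\le1$, so $r_\lambda=\rho_\lambda$.

For $\lambda<t$, the objective in (5) equals the objective at $t$ plus $(t-\lambda)\|r\|^2/2$. Since $\|r\|\le1/\kappa$ on $\mathcal C$, both terms are maximized by $\rho_t$. So $r_\lambda=\rho_t$. For the weakest effect, $\|P_jr_\lambda\|\le b/t<1$ for all $\lambda$, and hence $\Delta(R)<1$.

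*Part (iv).* A competing subset omits a nonempty $B\subset A$ and includes $|B|$ null covariates. Put $r=\varepsilon+\sum_{j\in B}f_j$. Each of the at most $p^{|B|}$ corresponding model spaces is independent of $(r(W_i))_i$. By Lemma 1, each contains $\underline Y-\underline r$ up to the same $o_P(1)$ error. By Lemma 2, all their mean squared residuals are at least $D_r(|B|R)-o_P(1)$. That of $A$ is at most $\sigma^2+o_P(1)$. ∎

### Proof of Theorem 3

*Part (i).* Fix $j\in A$, and let $W'$ be $W$ with $X_j$ removed. We first show that every $\xi\in\mathcal H$ depending only on $W'$ satisfies

$$N^*(f_j+\xi)^2\ge N^*(\xi)^2+\frac{b_j^2}{4\tau^2R}. \tag{21}$$

Take any $a$ of finite variance admissible in (7) for $f_j+\xi$. Put $\delta=I(X_j;a\mid W')$ and $w=\|a-\xi\|^2$. Independence gives $E(a\mid W')=\xi$ and $I(X_j;a-\xi)\le\delta$. The chain rule gives $I(W';a)\le R-\delta$. By (P2),

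$$b_j=E\{e_j(a-\xi)\}\le\tau\sqrt{2\delta w}.$$

Given $W$, draw $a_1,a_2$ independently from the law of $a$ given $W'$. With independent probability $\delta/R$, put $a'=(a_1+a_2)/2$, and otherwise put $a'=a_1$. Then $E(a'\mid W)=\xi$ and $I(W;a')\le(1+\delta/R)(R-\delta)\le R$. Moreover,

$$\|a'\|^2=\|a\|^2-\frac{\delta w}{2R}\le\|a\|^2-\frac{b_j^2}{4\tau^2R}.$$

This proves (21).

By the bound in (P4), which also holds for $V^{-j}$, it suffices to show that $V^{-j}(0)>V(0)$ for every $j$. Suppose that equality holds for some $j$. Then $\sum_l\|g_l\|+N^*(Y-\sum_lg_l)$ has a minimizer with $g_j=0$. Write $u=Y-\sum_lg_l=f_j+\xi$.

Replacing $g_j$ by $f_j$ gives $N^*(u)\le b_j+N^*(\xi)$. Hence $N^*(u)^2-N^*(\xi)^2\le2b_jN^*(u)$, and (21) yields

$$b\le8\tau^2R\,N^*(u). \tag{22}$$

Replacing every $g_l$ by $f_l$ gives

$$N^*(u)\le\frac\sigma\kappa+\sum_l(b_l-\|g_l\|)\le\frac\sigma\kappa+\langle u,e_A\rangle\le\frac\sigma\kappa+\tau\sqrt{2sR}\,N^*(u),$$

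where the last step uses (P2). Since $R\le1/(8\tau^2s)$, we obtain $N^*(u)\le2\sigma/\kappa$. Also $\tau\ge1$, so $R\le1/8$ and $\kappa^2\ge7R/4$. Now (22) gives

$$b^2\le\frac{256\,\tau^4\sigma^2R^2}{\kappa^2}<150\,\tau^4\sigma^2R,$$

contrary to the hypothesis.

*Part (ii).* Take $a=\pi^{-1/2}1_{\{\varepsilon\ge x\}}$. Then $\|a\|=1$ and $E\{(\varepsilon+be_A)a\}\ge x\sqrt\pi\ge b$. Its information is $R'=I(W;a)=-\pi\log\pi-(1-\pi)\log(1-\pi)$. Hence $N_{R'}(\varepsilon+be_A)\ge b$, and (6) gives $R_1\le R'$. ∎
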